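# When Can a Safety Constraint Serve as the Output? Forward Completeness of Obstacle Avoidance Filters and the Critical Relative Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order control barrier functions (HOCBFs) keep a system away from an obstacle for as long as the closed-loop solution exists. This paper studies whether it exists for all time. We consider minimum-norm HOCBF filters with linear gains, an output of relative degree $\gamma$, and nominal output dynamics of at most linear growth. For an ellipsoidal obstacle, the output and its derivatives cannot escape in finite time if $\gamma\le3$ and the decoupling matrix has bounded condition number, or if $\gamma=4$ and the filter is posed in linearized coordinates. Both thresholds are sharp. Around a disc, an arbitrarily small perturbation of the decoupling matrix can cause finite escape at $\gamma=4$. Around a ball of dimension at least two, the filter in linearized coordinates has an escaping solution for every $\gamma\ge5$, whatever the gains and nominal controller. For $\gamma\le4$ in linearized coordinates, we also exclude escape within any bounded region for finite families of constraints that increase along rays, including collision avoidance for teams of any size.

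## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an affine inequality on the input, which a quadratic program then enforces [2]. When the input appears only in a higher derivative of the constraint, the usual tools are exponential CBFs [3] and HOCBFs [4], [5]. These regard the constraint itself as an output. A standard application is collision avoidance, for example among quadrotors modeled by chains of four integrators [6].

Cohen, Cosner and Ames [1] proposed a different route. They take the variables on which the constraint depends as the output and apply backstepping [7]. Their reason is that a constraint need not have a uniform relative degree. This objection does not apply outside a ball or an ellipsoid, where the gradient of the constraint never vanishes. However, the guarantees in [1] and [5] hold only on the maximal interval of existence, and earlier HOCBF results assume forward completeness (see the discussion in [5]). Whether that interval is infinite depends on the zero dynamics under the safety filter, whose characterization is left open in [1].

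Several later works study the dynamics of safety filters. Ong et al. [8] observe finite escape under an HOCBF candidate at a point where the relative degree is lost. Mestres et al. study equilibria and unbounded trajectories for constraints of relative degree one [9], and for linear systems with affine constraints [10], where the closed loop is piecewise affine. Choi et al. [11] give minimum phase conditions that ensure boundedness when the internal dynamics are Lipschitz. These results do not settle the case of a curved obstacle with high relative degree. There the zero dynamics describe motion along the level sets of the constraint, and curvature makes them superlinear even for a linear plant.

This paper determines when such a filter can drive the output dynamics to infinity in finite time. We assume linear gains and nominal output dynamics of at most linear growth. The contributions are as follows.

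- We exclude finite escape around any ellipsoid for $\gamma\le3$ when the decoupling matrix has bounded condition number, and for $\gamma=4$ when the filter is posed in linearized coordinates. In those coordinates and for $\gamma\le4$, we also exclude escape within bounded regions for any finite family of constraints that increase along rays (Sec. III).
- We show that both thresholds are sharp. This gives necessary and sufficient conditions for forward completeness around a ball, which depend on neither the gains nor the nominal controller (Sec. IV).

Sec. V applies these results to teams of vehicles. It also shows that the construction of [1] succeeds in cases where the HOCBF filter escapes despite a uniform relative degree.

The positive results use the rescaling strategy of Gidas and Spruck [12], and an identity in the spirit of Morawetz's estimate for waves outside star-shaped obstacles [13]. The escaping solutions are built by the Lyapunov–Perron method [14].

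**Notation.** We write $|\cdot|$ for the Euclidean norm, $y^{(j)}$ for the $j$th derivative, and $[a]_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the trajectory under study, but not on time or on the index of a sequence.

## II. Preliminaries and Problem Formulation

Consider a smooth control affine system
$$\dot x=f(x)+g(x)u \tag{1}$$
with an output $y(x)\in\mathbb R^p$ of relative degree $\gamma\ge2$. That is, $L_gL_f^jy=0$ for $j\le\gamma-2$, and the decoupling matrix $A=L_gL_f^{\gamma-1}y$ has rank $p$. The output coordinates $\eta=(y,\dot y,\dots,y^{(\gamma-1)})$ obey
$$y^{(\gamma)}=v:=L_f^\gamma y+Au. \tag{2}$$

Let $\psi_1,\dots,\psi_q:\mathbb R^p\to\mathbb R$ be continuous, and smooth near the constraint set $\mathcal C_1=\{y:\psi_k(y)\ge0\text{ for all }k\}$. We drop the index $k$ when $q=1$. Given gains $\alpha_1,\dots,\alpha_\gamma>0$, define
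$$h_{k,0}=\psi_k(y),\qquad h_{k,j}=\dot h_{k,j-1}+\alpha_jh_{k,j-1}. \tag{3}$$
For $j<\gamma$ these are functions of $\eta$. The safe set $\mathcal S$ is the set on which all of them are nonnegative. The last function is
$$h_{k,\gamma}(\eta,v)=\nabla\psi_k(y)\cdot v+H_k(\eta)+\ell_k(\eta), \tag{4}$$
where the first two terms form the $\gamma$th derivative of $\psi_k(y)$. Both $H_k$ and $\ell_k$ are polynomials in $\dot y,\dots,y^{(\gamma-1)}$ with coefficients smooth in $y$. If $y^{(j)}$ is given weight $j$, every monomial of $H_k$ has weight $\gamma$, and every monomial of $\ell_k$ has weight at most $\gamma-1$.

For a desired controller $k_{\rm d}$, the HOCBF filter is
$$\min_u\ \tfrac12|u-k_{\rm d}|^2\quad\text{s.t.}\quad h_{k,\gamma}(\eta,L_f^\gamma y+Au)\ge0\ \text{ for all }k. \tag{5}$$
Put $b=L_f^\gamma y+Ak_{\rm d}$ and $M=AA^\top$. Since $\min\{|u|^2:Au=w\}=w^\top M^{-1}w$, the closed-loop output dynamics are
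$$y^{(\gamma)}=b+w,\qquad w=\operatorname*{arg\,min}_{w'}\{w'^\top M^{-1}w':h_{k,\gamma}(\eta,b+w')\ge0\ \text{ for all }k\}. \tag{6}$$
The constraints are affine, so a feasible $w$ is optimal exactly when
$$w=M\sum_k\lambda_k\nabla\psi_k(y),\qquad \lambda_k\ge0,\qquad \lambda_kh_{k,\gamma}(\eta,b+w)=0. \tag{7}$$

**Definition 1.** A *filtered trajectory* is a $C^\gamma$ curve $y:[0,T)\to\mathcal C_1$ with $\eta(0)\in\mathcal S$ that satisfies (6) for continuous $b(t)$ and $M(t)\succ0$ with
$$|b|\le L(1+|\eta|),\qquad \lambda_{\max}(M)\le\kappa\,\lambda_{\min}(M) \tag{8}$$
for some constants $L,\kappa$. It has a *fixed metric* if $M(t)$ is a scalar multiple of a constant matrix. It *escapes* if $T<\infty$ and $\eta$ is unbounded.

Here $b$ and $M$ may depend on the full state in any way consistent with (8). The metric is fixed whenever the filter is posed in linearized coordinates, meaning that one first linearizes (2) and then filters the virtual input $v$.

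Downward induction on $j$ in (3) shows that a solution of (6) starting in $\mathcal S$ stays there. In particular,
$$\tfrac{d}{dt}\psi_k(y)\ge-\alpha_1\psi_k(y). \tag{9}$$

Our positive results concern constraints that increase along rays from a point, taken as the origin:
$$y\cdot\nabla\psi_k(y)>0\quad\text{for all }y\in\mathcal C_1\text{ and all }k. \tag{10}$$
Under (10), a large multiple of $y$ is strictly feasible in (6), so the minimizer exists and depends continuously on the data. Suppose that $b$ and $M$ are continuous functions of $(t,\eta)$ satisfying (8). Then solutions exist from every point of $\mathcal S$ and continue as long as $\eta$ is bounded. We call (6) *forward complete* if all its maximal solutions from $\mathcal S$ are defined on $[0,\infty)$, or equivalently, if none escapes.

Our goal is to decide when escape is possible. If (1) has states other than $\eta$, their behavior under bounded $(\eta,v)$ is a separate question, which we do not address.

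## III. Excluding Finite Escape up to Relative Degree Four

Throughout this section $\gamma\in\{2,3,4\}$. We rescale an escaping trajectory to obtain a nonconstant bounded curve on $(-\infty,0]$, and then show that no such curve exists.

Define $B[y]$ by the identity
$$\big(\tfrac12|y|^2\big)^{(\gamma)}=y\cdot y^{(\gamma)}+B[y]. \tag{11}$$
For $\gamma=2,3,4$ it equals, respectively,
$$|\dot y|^2,\qquad 3\,\dot y\cdot\ddot y,\qquad 4\,\dot y\cdot y^{(3)}+3|\ddot y|^2 .$$
Given a length scale $r(t)>0$, define
$$\Omega[y]=\Big(\sum_{j=1}^{\gamma-1}|y^{(j)}|^{12/j}\Big)^{1/12},\qquad \omega=\Big(1+\sum_{j=1}^{\gamma-1}\big(|y^{(j)}|/r\big)^{12/j}\Big)^{1/12}. \tag{12}$$
Thus $|y^{(j)}|\le\Omega[y]^j$ and $|y^{(j)}|\le r\omega^j$ for $1\le j<\gamma$.

**Lemma 1.** *Let $T<\infty$, let $y\in C^\gamma([0,T))$, and let $r$ be continuous. Suppose that $\omega$ is unbounded and*
$$|y|\le Cr,\qquad |y^{(\gamma)}|\le Cr\omega^\gamma,\qquad r(t)\le Cr(t')\ \text{ for }t\le t'. \tag{13}$$
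*For large $n$, let $t_n$ be the first time at which $\omega=n$, and put $r_n=r(t_n)$. Then a subsequence of*
$$Y_n(s)=y(t_n+s/n)/r_n$$
*converges in $C^{\gamma-1}$ on compact subsets of $(-\infty,0]$ to a curve $Y$, and $Y_n^{(\gamma)}\to W:=Y^{(\gamma)}$ weak-star on these sets. The functions $Y,\dots,Y^{(\gamma)}$ are bounded, and $\Omega[Y](0)=1$. If, in addition,*
$$\dot y\cdot y^{(\gamma)}\ge-Cr^2\omega^\gamma, \tag{14}$$
*then $B[Y]\ge0$.*

*Proof.* We have $t_n\to T$, so the intervals $[-nt_n,0]$ exhaust $(-\infty,0]$. On $[0,t_n]$ we have $\omega\le n$ and $r\le Cr_n$. Hence $Y_n^{(j)}=y^{(j)}/(r_nn^j)$ is bounded uniformly in $n$ for $0\le j\le\gamma$. The convergence follows from the Arzelà–Ascoli and Banach–Alaoglu theorems. Also $\Omega[Y_n](0)^{12}=1-n^{-12}\to1$.

Now assume (14). For $\gamma=2$ there is nothing to prove.

For $\gamma=3$, (14) gives $\dot Y_n\cdot Y_n^{(3)}\ge-C/n$, so $\dot Y\cdot W\ge0$ almost everywhere. The second derivative of $|\dot Y|^2$ is $2|\ddot Y|^2+2\dot Y\cdot W\ge0$. A bounded convex function on $(-\infty,0]$ is nondecreasing, so $B[Y]=3\dot Y\cdot\ddot Y\ge0$.

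For $\gamma=4$, let $E[y]=\dot y\cdot y^{(3)}-\frac12|\ddot y|^2$, whose derivative is $\dot y\cdot y^{(4)}$. Fix $t'<T$. By (14),
$$E[y](t)\ge E[y](t')-C(T-t')\,r_n^2n^4\qquad\text{for }t'\le t\le t_n,$$
with $C$ independent of $t'$. Take $t=t_n+s/n$ and divide by $r_n^2n^4$, which tends to infinity because $r_n\ge r(0)/C$. In the limit, $E[Y](s)\ge-C(T-t')$. Letting $t'\to T$ gives $E[Y]\ge0$. Therefore $B[Y]=4E[Y]+5|\ddot Y|^2\ge0$. ∎

We will apply Lemma 1 when $|b|\le Cr\omega^{\gamma-1}$. The rescaled correction $W_n(s)=w(t_n+s/n)/(r_nn^\gamma)$ then differs from $Y_n^{(\gamma)}$ by $O(1/n)$ and has the same limit $W$. An inequality $c_n|W_n|+e_n\cdot W_n\le d_n$, with $c_n\ge0$ and locally uniformly convergent coefficients, passes to the limit almost everywhere. Indeed, it is equivalent to countably many inequalities that are linear in $W_n$.

**Lemma 2.** *Let $Y:(-\infty,0]\to\mathbb R^p$ be bounded, with $Y^{(\gamma-1)}$ Lipschitz, and let $W=Y^{(\gamma)}$. Suppose that, almost everywhere,*
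$$B[Y]\ge0,\qquad Y\cdot W\ge c|W|,\qquad |W|\le C\,\Omega[Y]^\gamma. \tag{15}$$
*Then $\Omega[Y](0)=0$.*

*Proof.* We begin with a sign argument of Kiguradze type [15]. Let $\phi$ be a bounded function on $(-\infty,0]$ with $\phi^{(\gamma-1)}$ nondecreasing. If $\phi^{(j)}$ is nondecreasing for some $j\ge1$, then it is nonnegative. Otherwise it would lie below a negative constant on a left half-line, and $\phi$ would be unbounded. By downward induction, $\phi^{(j)}\ge0$ for $1\le j<\gamma$, and $\phi$ has a limit at $-\infty$.

Every term of positive order in the Taylor expansion of $\phi(s/2)$ about $s$ is now nonnegative, as is the remainder. Hence, for $1\le j<\gamma$,
$$0\le\phi^{(j)}(s)\frac{(|s|/2)^j}{j!}\le\phi(s/2)-\phi(s)\longrightarrow0\qquad\text{as }s\to-\infty .$$

By (11) and (15), this applies to both functions $\phi=\frac12|Y|^2\pm c\,e\cdot Y$ for any unit vector $e$. Subtracting the two conclusions gives $Y^{(j)}(s)=o(|s|^{-j})$ for $1\le j<\gamma$. Writing $\Omega=\Omega[Y]$, we obtain $\Omega(s)=o(1/|s|)$.

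On the other hand, the last inequality in (15) gives
$$\Big|\frac{d}{ds}\Omega^{12}\Big|\le\sum_{j=1}^{\gamma-1}\frac{12}{j}|Y^{(j)}|^{12/j-1}|Y^{(j+1)}|\le C\,\Omega^{13}.$$
Thus $|(1/\Omega)'|\le C$ wherever $\Omega>0$. If $\Omega(0)>0$, then $\Omega(s)\ge(\Omega(0)^{-1}+C|s|)^{-1}$ for all $s\le0$, which is a contradiction. ∎

Our first theorem allows any number of constraints and requires no convexity.

**Theorem 1.** *Let $\gamma\le4$ and let $\psi_1,\dots,\psi_q$ satisfy (10). Consider a filtered trajectory on $[0,T)$ with a fixed metric and $T<\infty$. If $y$ is bounded, then $\eta$ and $y^{(\gamma)}$ are bounded.*

*Proof.* A linear change of output preserves (8) and (10), so we may assume $M=I$. Take $r\equiv1$. The curve $y$ lies in a compact subset of $\mathcal C_1$, on which $y\cdot\nabla\psi_k\ge c_0>0$ for all $k$. By (4) and (8),
$$|b|\le C\omega^{\gamma-1},\qquad |h_{k,\gamma}(\eta,b)|\le C\omega^\gamma .$$

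The vector $\theta y$ is feasible in (6) for $\theta=\max_k[-h_{k,\gamma}(\eta,b)]_+/c_0$, so $|w|\le\theta|y|$. By (7), $y\cdot w\ge c_0\sum_k\lambda_k$ and $|w|\le C\sum_k\lambda_k$. Hence $\sum_k\lambda_k$ and $|w|$ are comparable. By (9), $\dot y\cdot w\ge-\alpha_1\sum_k\lambda_k\psi_k(y)$. Together these give
$$|w|\le C\omega^\gamma,\qquad y\cdot w\ge c|w|,\qquad \dot y\cdot w\ge-C|w|. \tag{16}$$
Since also $|\dot y\cdot b|\le C\omega^\gamma$, both (13) and (14) hold.

Suppose that $\omega$ is unbounded. Lemma 1 yields a limit $Y$ with $B[Y]\ge0$ and $\Omega[Y](0)=1$. Moreover,
$$\omega(t_n+s/n)/n=\big(n^{-12}+\Omega[Y_n](s)^{12}\big)^{1/12}\to\Omega[Y](s)$$
locally uniformly. The first two inequalities in (16) therefore give the rest of (15), and Lemma 2 yields a contradiction. So $\omega$ is bounded, and hence so are $\eta$ and $y^{(\gamma)}$. ∎

Theorem 1 resembles von Zeipel's theorem for the $N$-body problem [16]: a singularity requires unbounded positions. The filter can act at any distance from the obstacle, so this possibility needs its own argument. We now exclude it for an ellipsoid, and remove the restriction on the metric when $\gamma\le3$.

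**Theorem 2.** *Let $\psi(y)=y^\top Qy-1$ with $Q\succ0$. A filtered trajectory does not escape if*

1. *$\gamma\le3$, or*
2. *$\gamma=4$ and the metric is fixed.*

*Proof.* In the second case we may assume $M=I$, after a linear change that alters $Q$. Write $\langle u,v\rangle=u^\top Qv$, and let $B_Q$ denote $B$ computed with this inner product. Suppose that the trajectory escapes at time $T$.

*Step 1: rescaling.* Take $r=\langle y,y\rangle^{1/2}\ge1$. By (9), $r(t)\le e^{\alpha_1T/2}r(t')$ for $t\le t'$. If $\omega$ were bounded, then $|\dot r|\le Cr$, and $r$ and $\eta$ would be bounded. So $\omega$ is unbounded.

Here (4) reads $h_\gamma=2\langle y,v\rangle+2B_Q[y]+\ell$, and
$$|\ell|\le Cr^2\omega^{\gamma-1},\qquad |b|\le Cr\omega^{\gamma-1}.$$
By (7), $w=2\lambda MQy$ and $2\langle y,w\rangle=[-h_\gamma(\eta,b)]_+$. By (8), $|Qy||w|\le\kappa\langle y,w\rangle$. Therefore
$$\langle y,w\rangle=[-B_Q[y]]_++O(r^2\omega^{\gamma-1}),\qquad r|w|\le C\langle y,w\rangle. \tag{17}$$

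In particular (13) holds, and Lemma 1 gives a nonconstant bounded limit $Y$. Put $R=\langle Y,Y\rangle^{1/2}$, $P=B_Q[Y]$ and $\sigma=[-P]_+$. Then $R(0)=1$, and $|Y^{(j)}|\le R$ for $1\le j<\gamma$. The case $j=1$ shows that $R$ never vanishes. In the limit, (17) becomes
$$\langle Y,W\rangle=\sigma,\qquad R|W|\le C\sigma. \tag{18}$$

A bounded polynomial on a half-line is constant, so $W$ is not identically zero. Hence $P(s_*)<0$ for some $s_*$. This is impossible for $\gamma=2$, so from now on $\gamma\in\{3,4\}$.

*Step 2: $P<0$ on all of $(-\infty,s_*]$.* By (18), $|\langle Y^{(j)},W\rangle|\le C\sigma$ for $j<\gamma$. For $\gamma=3$, put $Z=0$ and note that
$$\dot P=3\langle\ddot Y,\ddot Y\rangle+3\langle\dot Y,W\rangle.$$
For $\gamma=4$, put $Z=10\langle\ddot Y,Y^{(3)}\rangle$ and note that
$$\dot P=Z+4\langle\dot Y,W\rangle,\qquad \dot Z=10\langle Y^{(3)},Y^{(3)}\rangle+10\langle\ddot Y,W\rangle .$$
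In both cases $\dot P\ge Z-C\sigma$ and $\dot Z\ge-C\sigma$. The Lipschitz function $D=\sigma+[-Z]_+$ thus satisfies $\dot D\le CD$ almost everywhere. Since $D(s_*)>0$, Grönwall's inequality shows that $D$ has no zero before $s_*$.

Suppose that $P(s_2)\ge0$ for some $s_2<s_*$. If $P\ge0$ on $(-\infty,s_2]$, then $W=0$ there. So $Y$ is constant there and $D(s_2)=0$, a contradiction.

Otherwise some component of $\{P<0\}$ has a right endpoint $s_1\le s_2$, at which $P(s_1)=0$. We claim that $Z(s_1)\ge0$. This is trivial for $\gamma=3$. For $\gamma=4$, if $Z(s_1)<0$, the bound $|\dot P-Z|\le C\sigma$ would make $P$ strictly decreasing near $s_1$, and hence positive just before $s_1$. The claim follows. So $D(s_1)=0$, again a contradiction.

On $(-\infty,s_*]$ we now have $(R^2)^{(\gamma)}=2\langle Y,W\rangle+2P=0$. As $R$ is bounded, it is a positive constant on this half-line.

*Step 3: $\gamma=3$.* Here $P=\frac32\frac{d}{ds}\langle\dot Y,\dot Y\rangle<0$ on $(-\infty,s_*]$, and $\dot Y(s_*)\ne0$. So $|\dot Y|$ is bounded away from zero there. Since $\dot Y$ is bounded, $\sigma=-P$ is integrable, and so is $W$ by (18).

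Hence $\ddot Y$ has a limit at $-\infty$, which must be zero because $\dot Y$ is bounded. For every $d>0$, Taylor's formula gives
$$|\dot Y(s)|\le\frac2d\sup|Y|+\frac d2\sup_{s'\le s}|\ddot Y(s')| .$$
Thus $\dot Y(s)\to0$ as $s\to-\infty$, a contradiction.

*Step 4: $\gamma=4$ and $M=I$.* Now $w=2\lambda Qy$, so by (9)
$$\dot y\cdot w\ge-\alpha_1\lambda r^2\ge-Cr|w|,\qquad y\cdot w=2\lambda r^2\ge cr|w| .$$
The first inequality and the bound on $b$ give (14), so $B[Y]\ge0$. The second gives $Y\cdot W\ge cR|W|$. On $(-\infty,s_*]$ the function $R$ is a positive constant, and $|W|\le C|P|\le C\,\Omega[Y]^4$. Lemma 2, applied on this half-line, gives $\Omega[Y](s_*)=0$. This contradicts $P(s_*)<0$. ∎

Theorem 2 also covers an ellipsoid translating along a $C^\gamma$ path, since subtracting that path from $y$ preserves (8) on bounded time intervals. Combining the two theorems handles other shapes.

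**Corollary 1.** *Let $\gamma\le4$. Suppose that $\psi$ satisfies (10) and equals $y^\top Qy-1$ outside a bounded set, with $Q\succ0$. Then no filtered trajectory with a fixed metric escapes. Such a $\psi$ exists for every smooth star-shaped obstacle $\{\varrho<1\}$, where $\varrho$ is positively homogeneous of degree one, and smooth and positive away from the origin.*

*Proof.* By Theorem 1, an escaping trajectory has $y$ unbounded, so $\psi(y)$ is unbounded. By (9), $e^{\alpha_1t}\psi(y)$ is nondecreasing, so $\psi(y)\to\infty$. The trajectory therefore eventually stays in the region where $\psi$ is quadratic, contradicting Theorem 2.

For the last claim, choose $\mu$ with $\mu|y|^2\ge\varrho^2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then
$$\psi=\varrho^2+\chi(\varrho)(\mu|y|^2-\varrho^2)-1$$
has $\mathcal C_1=\{\varrho\ge1\}$, satisfies $y\cdot\nabla\psi\ge2\varrho^2$, and equals $\mu|y|^2-1$ where $\varrho\ge2$. ∎

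## IV. Finite Escape at and Beyond Relative Degree Four

We now construct trajectories that circle at a bounded distance with unbounded speed. Write $\mathbb R^p=\mathbb C\times\mathbb R^{p-2}$, and let $U_\theta=e^{\theta J}$ be the rotation of the first factor by the angle $\theta$. We call $M(y)$ *equivariant* if $M(U_\theta y)=U_\theta M(y)U_\theta^\top$ for all $\theta$.

**Theorem 3.** *Let $p\ge2$ and $q=1$. Let $\psi$ be invariant under $U_\theta$, and let $M(y)\succ0$ be smooth and equivariant. Suppose that at a point $y_*=(\rho,0)$ with $\rho>0$ and $\psi(y_*)>0$, the vector $M\nabla\psi$ is a positive multiple of $(e^{\mathrm i\beta},0)$, where $|\beta|\le\pi$ and*
$$|\beta|>(4-\gamma)\,\pi/2. \tag{19}$$
*Then for all gains, and every continuous $b(t,\eta)$ satisfying (8), system (6) has an escaping solution that starts in the interior of $\mathcal S$. Along it, $y$ is bounded, $\psi(y)$ and $|\nabla\psi(y)|$ are bounded away from zero, and $|y^{(\gamma)}|\to\infty$.*

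*Proof.* *Step 1: a model solution.* Let $\Pi_j(a)=\prod_{k=0}^{j-1}(k+\mathrm ia)$. For $a>0$, an argument of $\Pi_\gamma(a)$ is
$$\frac\pi2+\sum_{k=1}^{\gamma-1}\arctan\frac ak ,$$
which takes every value in $(\pi/2,\gamma\pi/2)$. By (19), it takes the value $2\pi-|\beta|$. Replacing $a$ by $-a$ conjugates $\Pi_\gamma(a)$. So there is $a\ne0$ for which $\Pi_\gamma(a)$ is a positive multiple of $e^{\mathrm i\beta}$.

Put $\tau=T-t$, where $T\le1$ will be chosen later. The curve $\bar y=(\rho\,\tau^{-\mathrm ia},0)$ has derivatives
$$\bar y^{(j)}=\big(\rho\,\Pi_j(a)\,\tau^{-j-\mathrm ia},\,0\big). \tag{20}$$
By symmetry, $\psi$ is constant along $\bar y$, and $\bar y^{(\gamma)}$ is a positive multiple of $M\nabla\psi$. Let $d(y)=M\nabla\psi/(\nabla\psi^\top M\nabla\psi)$. Since $\nabla\psi\cdot\bar y^{(\gamma)}+H=0$ along $\bar y$, we have $H<0$ and $\bar y^{(\gamma)}=-H\,d$ there.

*Step 2: rescaled coordinates.* Consider the system obtained by imposing the barrier inequality as an equality:
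$$y^{(\gamma)}=b-h_\gamma(\eta,b)\,d(y). \tag{21}$$
By (7), it agrees with (6) wherever $h_\gamma(\eta,b)<0$. Put $\tau=e^{-s}$ and $\xi_j=\tau^jU_{-as}\,y^{(j)}$, and let $\xi=(\xi_0,\dots,\xi_{\gamma-1})$. Then
$$\frac{d\xi_j}{ds}=-(jI+aJ)\xi_j+\xi_{j+1},\qquad 0\le j<\gamma .$$

By (20), $\bar y$ corresponds to a constant $\xi^*$. The function $H$ is rotation invariant and has weight $\gamma$, while $b$ and $\ell$ are $O(\tau^{1-\gamma})$ for $\xi$ near $\xi^*$. So (21) reads $\xi_\gamma=-H(\xi)d(\xi_0)+O(e^{-s})$. We obtain
$$d\xi/ds=F(\xi)+O(e^{-s}),$$
where $F$ is smooth near $\xi^*$ and $F(\xi^*)=0$ by Step 1. The remainder is continuous, and its bound is independent of $T$.

*Step 3: prescribing the value of the constraint.* For $j<\gamma$, let $z_j$ be the function that expresses the $j$th derivative of $\psi(y)$ in terms of $\eta$. By invariance and homogeneity, $z_j(\xi)=\tau^jz_j(\eta)$. It depends only on $\xi_0,\dots,\xi_j$, and its gradient in $\xi_j$ is $\nabla\psi(\xi_0)\ne0$. Hence $z=(z_0,\dots,z_{\gamma-1})$ extends to local coordinates $(z,\zeta)$ near $\xi^*$, with $\zeta(\xi^*)=0$.

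Under (21), $\psi(y)$ solves the linear equation $\prod_{j=1}^\gamma(\frac d{dt}+\alpha_j)\varphi=0$. So the equations for $z$ do not involve $\zeta$. Choose the solution $\varphi$ with $\varphi(0)=\psi(y_*)$ and
$$\prod_{k=1}^j\Big(\frac d{dt}+\alpha_k\Big)\varphi(0)=1,\qquad1\le j<\gamma.$$
Then $z_j(s)=\tau^j\varphi^{(j)}(-\tau)$ solves the equations for $z$, and $z(s)=z(\xi^*)+O(e^{-s})$. Substituting it into the remaining equations gives, for small $\zeta$ and large $s$,
$$d\zeta/ds=\Gamma\zeta+\Delta(s,\zeta),\qquad |\Delta(s,\zeta)|\le C(|\zeta|^2+e^{-s}), \tag{22}$$
with $\Gamma$ a constant matrix and $\Delta$ continuous.

*Step 4: a decaying solution of (22).* Choose $\delta\in(1/2,1)$ such that no eigenvalue of $\Gamma$ has real part $-\delta$. Let $P_-$ and $P_+$ be the spectral projections for real parts below and above $-\delta$. For some $\epsilon>0$,
$$\|e^{\Gamma s}P_-\|\le Ce^{-(\delta+\epsilon)s}\ \ (s\ge0),\qquad \|e^{\Gamma s}P_+\|\le Ce^{-(\delta-\epsilon)s}\ \ (s\le0).$$

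Put $s_0=-\log T$. Let $\mathcal B$ be the set of continuous $\zeta$ on $[s_0,\infty)$ with $|\zeta(s)|\le e^{-\delta s}$, and define
$$(\mathcal T\zeta)(s)=\int_{s_0}^se^{\Gamma(s-s')}P_-\Delta(s',\zeta(s'))\,ds'-\int_s^\infty e^{\Gamma(s-s')}P_+\Delta(s',\zeta(s'))\,ds' .$$
For $\zeta\in\mathcal B$ we have $|\Delta|\le Ce^{-s'}\le CT^{1-\delta}e^{-\delta s'}$. Therefore $|(\mathcal T\zeta)(s)|\le C\epsilon^{-1}T^{1-\delta}e^{-\delta s}$, and $\mathcal T$ maps $\mathcal B$ into itself when $T$ is small.

In the topology of locally uniform convergence, $\mathcal B$ is closed and convex, and $\mathcal T$ is continuous by dominated convergence. Its image is relatively compact, because the functions in it and their derivatives are uniformly bounded. The Schauder–Tychonoff theorem gives a fixed point, which solves (22).

We have thus found a solution of (21) on $[0,T)$ with $|\xi-\xi^*|\le C\tau^\delta$. For small $T$, it satisfies $\tau^\gamma h_\gamma(\eta,b)=H(\xi)+O(\tau)<0$, so it solves (6). The choice of $\varphi$ makes $h_0,\dots,h_{\gamma-1}$ positive along it. The remaining claims follow from $\xi\to\xi^*$ and (20). ∎

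The angle $\beta$ measures how far the correction leans from the outward radial direction. Each derivative of the circling motion (20) advances its phase by at most a quarter turn, and by strictly less after the first. A purely outward correction requires a full turn, which is first available at the fifth derivative.

Theorems 2 and 3 together give exact conditions around a ball.

**Corollary 2.** *Let $\psi(y)=|y|^2-1$. Fix any gains and any continuous $b(t,\eta)$ satisfying (8).*

1. *If $p\ge2$ and $M=I$, then (6) is forward complete if and only if $\gamma\le4$.*
2. *If $p=2$ and $M(y)$ is smooth, equivariant and satisfies (8), then (6) is forward complete if and only if either $\gamma\le3$, or $\gamma=4$ and $M(y)y$ is parallel to $y$ throughout $\mathcal C_1$.*

*Proof.* If $M(y)y$ is parallel to $y$, then (7) shows that the filter coincides with the one for $M=I$. So sufficiency follows from Theorem 2 in all cases.

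For $\gamma\ge5$, condition (19) holds for every $\beta$, and Theorem 3 applies at any $\rho>1$. For $\gamma=4$, suppose that $M(y)y$ is not parallel to $y$ somewhere in $\mathcal C_1$. By continuity and equivariance, this also happens at a point $(\rho,0)$ with $\rho>1$. There $\beta\ne0$, and Theorem 3 applies. ∎

We do not claim that the escaping initial states have positive measure. They nevertheless affect open sets of initial states. If $b$ is locally Lipschitz, continuous dependence shows that any given bound on $|y^{(\gamma)}|$ is exceeded before time $T$ from a whole neighborhood of the initial state in Theorem 3.

## V. Examples

### A. Teams of Vehicles

Consider $N\ge2$ vehicles with positions $y_k\in\mathbb R^d$, each modeled by $\gamma$ integrators. Let $y=(y_1,\dots,y_N)$, let $M=I$, and impose
$$\psi_{kl}(y)=\varrho(y_k-y_l)-1\ge0,\qquad k<l.$$
Here $\varrho$ is positively homogeneous of some positive degree, and smooth and positive away from the origin. With $\gamma=4$ and a quartic $\varrho$, this is the type of filter applied to the flat outputs of quadrotors in [6].

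**Corollary 3.** *Let $b(t,\eta)$ be continuous and satisfy (8).*

1. *Let $\gamma\le4$. For every compact $\mathcal K\subset\mathcal S$ and all $T_0,R_0>0$, there is a constant $V$ such that every solution from $\mathcal K$ satisfies $|y^{(\gamma)}(t)|\le V$ whenever $t\le T_0$ and $|y|\le R_0$ on $[0,t]$.*
2. *Let $\gamma\ge5$, $d\ge2$, $\varrho=|\cdot|^2$ and $b=0$. For every $N\ge2$ and all gains, there are escaping solutions with bounded positions and arbitrarily small initial derivatives.*

*Proof.* Euler's identity gives (10). For the first claim it suffices to bound $\eta$, since the filter is continuous. If no bound exists, there are maximal solutions $\eta_n$ from $\mathcal K$ and times $t_n\to t_\infty\le T_0$ such that the positions are bounded by $R_0$ on $[0,t_n]$ and $|\eta_n(t_n)|\to\infty$.

For a continuous vector field, any sequence of maximal solutions with convergent initial states has a subsequence converging to a maximal solution, uniformly on compact subsets of the latter's interval of existence [14, Ch. II, Thm. 3.2]. Let $[0,T)$ be that interval. Since $|\eta_n(t_n)|\to\infty$, we have $T\le t_\infty$. The limit therefore escapes with $|y|\le R_0$, contradicting Theorem 1.

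For the second claim, choose $a$ with $\Pi_\gamma(a)>0$, as in Step 1 of Theorem 3. Place the vehicles on a rotating regular polygon in a coordinate plane:
$$y_k(t)=\frac{e^{2\pi\mathrm ik/N}}{2\sin(\pi/N)}\,(T-t)^{-\mathrm ia}.$$
All distances are constant and at least one. So all the functions in (3) are nonnegative, and they vanish for neighboring vehicles.

We have $y^{(\gamma)}=\Pi_\gamma(a)(T-t)^{-\gamma}y$. By symmetry, the sum of $\nabla\psi_{kl}$ over neighboring pairs is a positive multiple of $y$. Hence (7) holds, and the curve solves (6) on $[0,T)$. Its initial derivatives tend to zero as $T\to\infty$. ∎

For $\gamma=5$,
$$\Pi_5(a)=10a^2(a^2-5)+\mathrm ia(a^4-35a^2+24),$$
so one can take $a^2=(35+\sqrt{1129})/2$. Adding a single integrator to the four-integrator model, for instance to smooth its input, thus destroys the input bound in Corollary 3.

### B. The Metric and the Shape of the Obstacle

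Theorem 2 cannot dispense with its hypothesis on the metric at $\gamma=4$. In the plane, let $e_r$ and $e_\theta$ be the radial and angular unit vectors. For $0<\varepsilon<1$, consider
$$y^{(4)}=A(y)u,\qquad A=\big(I+\varepsilon(e_re_\theta^\top+e_\theta e_r^\top)\big)^{1/2},$$
outside the unit disc. Then $\beta=\arctan\varepsilon$, so the filter (5) has an escaping solution, however small $\varepsilon$ is. Replacing its cost by $|A(u-k_{\rm d})|^2$ gives $M=I$ in (6) and restores forward completeness. The safe set and the barrier inequality are the same for both filters.

Theorem 1 cannot dispense with a geometric hypothesis such as (10). For $0<r_0<R_1$, the constraint
$$\psi(y)=(|y|^2+R_1^2-r_0^2)^2-4R_1^2(y_1^2+y_2^2)$$
describes the exterior of a ring in $\mathbb R^3$. At $y_*=(\rho,0,0)$ with $0<\rho<R_1-r_0$, we have $\psi>0$, and $\nabla\psi$ points toward the axis. So $\beta=\pi$ for $M=I$, and Theorem 3 gives an escape inside the opening of the ring for every $\gamma\ge3$.

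### C. Comparison with Backstepping

Describe the exterior of the unit ball by $\psi=1-|y|^{-2}$, modified near the origin, with $p\ge2$ and $M=I$. This constraint has a uniform relative degree on $\mathcal C_1$. By Theorem 3, its HOCBF filter still has an escaping solution for every $\gamma\ge5$.

The construction of [1], with first virtual controller $k_1=\nabla\psi$, gives a CBF of the form
$$h=\psi(y)-\sum_{j=1}^{\gamma-1}\frac1{2\mu_j}\big|y^{(j)}-k_j\big|^2 .$$
Each $k_j$ is a polynomial in $\dot y,\dots,y^{(j-1)}$ whose coefficients are bounded on $\mathcal C_1$. On $\{h\ge0\}$ we have $|y^{(j)}-k_j|^2\le2\mu_j$. By induction, $\dot y,\dots,y^{(\gamma-1)}$ are bounded there, and $y$ grows at most linearly. No controller that renders this set invariant lets $\eta$ escape, at any relative degree.

## VI. Conclusions

For minimum-norm HOCBF filters with linear gains and nominal output dynamics of linear growth, four is the critical relative degree around a ball. Below four, the output dynamics never escape if the decoupling matrix has bounded condition number. At four, the outcome depends on the norm used in the filter. Above four, escape occurs even for a chain of integrators in dimension two or more, where backstepping on the vector output avoids it.

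For several simultaneous constraints, we have excluded escape only within bounded regions. Whether a team can reach infinite distance in finite time at $\gamma=3$ or $4$ remains open, as does the extension to nonlinear class $\mathcal K$ functions.

## References

[1] M. H. Cohen, R. K. Cosner, and A. D. Ames, "Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems," arXiv:2406.02709, 2024.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. Amer. Control Conf.*, 2016.

[4] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, no. 7, 2022.

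[5] X. Tan, W. Shaw Cortez, and D. V. Dimarogonas, "High-order barrier functions: Robustness, safety, and performance-critical control," *IEEE Trans. Autom. Control*, vol. 67, no. 6, 2022.

[6] L. Wang, A. D. Ames, and M. Egerstedt, "Safe certificate-based maneuvers for teams of quadrotors using differential flatness," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2017.

[7] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," in *Proc. IEEE Conf. Decis. Control*, 2022.

[8] P. Ong, M. H. Cohen, T. G. Molnar, and A. D. Ames, "Rectified control barrier functions for high-order safety constraints," arXiv:2412.03708, 2024.

[9] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[10] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

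[11] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[12] B. Gidas and J. Spruck, "A priori bounds for positive solutions of nonlinear elliptic equations," *Comm. Partial Differential Equations*, vol. 6, 1981.

[13] C. S. Morawetz, "The decay of solutions of the exterior initial-boundary value problem for the wave equation," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[14] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

[15] I. T. Kiguradze and T. A. Chanturia, *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*. Kluwer, 1993.

[16] R. McGehee, "Von Zeipel's theorem on singularities in celestial mechanics," *Expositiones Mathematicae*, vol. 4, 1986.
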